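# Optimal Value Functions of Continuous Quasi-Convex Programs in Nonreflexive Spaces

Claude

*Autonomous unpublished manuscript*

Let $T$ be a bounded linear surjection between Banach spaces whose kernel is not reflexive. We show that the value functions $z\mapsto\inf\{f(x):Tx=z\}$ of continuous quasi-convex inf-bounded objectives $f$ are exactly the upper semicontinuous quasi-convex inf-bounded functions with values in $[-\infty,\infty)$. For separable spaces we also determine which sets of solvable right-hand sides can accompany a given value function.

*2020 Mathematics Subject Classification:* 90C31, 46B10, 54B20, 54H05

## 1. Introduction

For a real function $f$ on a Banach space $X$ and a nonempty set $A\subseteq X$, let $v(f,A)=\inf_A f$. Write $\mathcal Q(X)$ for the class of continuous real functions on $X$ that are quasi-convex and inf-bounded, that is, have convex and bounded sublevel sets. Chakrabarty and Shunmugaraj [4, Theorem 4.3] proved that $X$ is reflexive exactly when $v(f,\cdot)$ is Attouch-Wets continuous on the closed convex sets for every $f\in\mathcal Q(X)$. In a nonreflexive space they produce one objective and one sequence of hyperplanes along which the value jumps. This leaves open how much regularity survives, and so we ask: *which functions are optimal value functions of objectives in $\mathcal Q(X)$?*

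Earlier work gives conditions under which the value is continuous or semicontinuous; see [3, 14, 16] and, more recently, [5]. The inverse maximum theorem of Komiya [10] prescribes the solution map of a finite-dimensional problem. We know of no earlier description of the value functions that arise when weak compactness fails.

In Section 3 we answer the question for linear constraints $Tx=z$ with $T$ surjective. If $\ker T$ is not reflexive, continuous objectives, and even locally Lipschitz ones, produce every upper semicontinuous quasi-convex inf-bounded function. We deduce that each nonreflexive space carries a single objective whose values along Attouch-Wets continuous families of hyperplanes reproduce all $[0,1]$-valued upper semicontinuous functions on metric spaces.

In Section 4, for separable $X$, we prescribe the value function together with the set of those $z$ for which the infimum is attained. The conditions obtained are again necessary and sufficient. An example shows that separability cannot be omitted there.

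## 2. Notation and Preliminaries

All Banach spaces are real, $B_X$ is the closed unit ball of $X$, and $t^+=\max\{t,0\}$. Throughout, $T:X\to Z$ is a bounded linear surjection onto a Banach space $Z\ne\{0\}$. We fix $m>0$ such that every $z\in Z$ has a preimage of norm at most $m\|z\|$. For $f\in\mathcal Q(X)$ put
$$v_f(z)=v(f,T^{-1}(z)),\qquad S_f=\{z\in Z: f\text{ attains its infimum on }T^{-1}(z)\}.$$

Let $\mathcal U(Z)$ be the class of upper semicontinuous quasi-convex inf-bounded functions $g:Z\to[-\infty,\infty)$. Thus $g\in\mathcal U(Z)$ iff all the sets $\{g<\alpha\}$, $\alpha\in\mathbb R$, are open, convex and bounded. Since $\{v_f<\alpha\}=T\{f<\alpha\}$, the open mapping theorem gives
$$v_f\in\mathcal U(Z)\quad\text{for every } f\in\mathcal Q(X).\tag{1}$$

For a nonempty bounded convex set $C\subseteq Z$, the oriented distance
$$\Delta_C(z)=d(z,C)-d(z,Z\setminus C)$$
of Hiriart-Urruty [6] is convex and 1-Lipschitz. It is negative exactly on the interior of $C$, and it does not increase when $C$ is enlarged.

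Nonreflexivity enters through a version of the triangular systems of Pták [13] and James [7]. We include the proof because (b) is needed on all of $X$.

**Lemma 2.1.** *Let $Y$ be a nonreflexive closed subspace of $X$. There are $y_n\in B_Y$ and $\psi_j\in X^*$, with $M:=\sup_j\|\psi_j\|<\infty$, such that*

(a) *$\psi_j(y_n)\ge1$ for $j\le n$, and $\psi_j(y_n)=0$ for $j>n$;*

(b) *$\liminf_j\psi_j(x)\le0$ for every $x\in X$.*

*If $X$ is separable, we can arrange that $\psi_j(x)\to0$ for every $x\in X$.*

**Proof.** As $B_Y$ is not weakly compact, its weak\* closure in $X^{**}$ contains a point $y^{**}$ with $\varepsilon:=d(y^{**},X)>0$. For a finite-dimensional subspace $N\subseteq X$, the norm of $y^{**}$ on $N^\perp$ equals $d(y^{**},N)\ge\varepsilon$. We can therefore choose alternately $\varphi_j\in X^*$ and $y_j\in B_Y$ with
$$\|\varphi_j\|\le3/\varepsilon,\quad y^{**}(\varphi_j)=2,\quad \varphi_j(y_n)=0\ \ (n<j),\quad \varphi_i(y_j)\ge1\ \ (i\le j).$$
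A weak\* cluster point $\varphi$ of $(\varphi_j)$ vanishes at every $y_n$. Hence $\psi_j=\varphi_j-\varphi$ satisfies (a) and (b).

If $X$ is separable, require also that $\varphi_j$ vanish on the first $j$ terms of a fixed dense sequence. Then $\varphi_j\to0$ pointwise and $\varphi=0$. □

The next lemma will make our objectives inf-bounded without changing their optimal values.

**Lemma 2.2.** *Let $g\in\mathcal U(Z)$ be nonnegative and let $K>0$. There is a 1-Lipschitz $b\in\mathcal Q(X)$ such that $b(x)\le g(z)$ whenever $\|x\|\le K(1+\|z\|)$.*

**Proof.** Put
$$b(x)=\inf_{z\in Z}\big\{g(z)+\big(\|x\|-K(1+\|z\|)\big)^+\big\}.$$
This is a nondecreasing 1-Lipschitz function of $\|x\|$, and it satisfies the stated inequality. If $b(x)<\alpha$, then $\|x\|<\alpha+K(1+\|z\|)$ for some $z$ in the bounded set $\{g<\alpha\}$. So $b$ is inf-bounded. □

**Remark 2.3.** If $g\in\mathcal U(Z)$, then $e^g$ is a nonnegative member of $\mathcal U(Z)$. If $f\in\mathcal Q(X)$ is strictly positive and $v_f=e^g$, then $\log f\in\mathcal Q(X)$ has value function $g$ and the same minimizers as $f$. It is locally Lipschitz if $f$ is. In our constructions we may therefore assume $g\ge0$, provided that we produce $f>0$.

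## 3. Prescribing the Value Function

We first record the reflexive case, which rests on the usual compactness argument.

**Proposition 3.1.** *If $\ker T$ is reflexive, then $\{v_f:f\in\mathcal Q(X)\}=\mathcal Q(Z)$, and $S_f=Z$ for every $f\in\mathcal Q(X)$.*

**Proof.** The sublevel sets of $f\in\mathcal Q(X)$ meet each fibre of $T$ in weakly compact sets. So $v_f$ is finite and $S_f=Z$.

Suppose that $f(x_n)\le\alpha$ and $Tx_n\to Tx$. Then $(x_n)$ is bounded and $d(x_n,x+\ker T)\to0$. Hence $(x_n)$ has a weak cluster point in $x+\ker T$, and $v_f(Tx)\le\alpha$. Thus $v_f$ is lower semicontinuous, and $v_f\in\mathcal Q(Z)$ by (1).

Conversely, let $g\in\mathcal Q(Z)$. By Remark 2.3 we may take $g>0$. Then $f=\max\{g\circ T,b\}$ has value function $g$, where $b$ is given by Lemma 2.2 with $K=m$. □

For every other kernel, (1) is the only restriction.

**Theorem 3.2.** *Suppose that $\ker T$ is not reflexive. For $g:Z\to[-\infty,\infty)$, the following are equivalent.*

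(i) *$g=v_f$ for some $f\in\mathcal Q(X)$.*

(ii) *$g=v_f$ for some locally Lipschitz $f\in\mathcal Q(X)$.*

(iii) *$g\in\mathcal U(Z)$.*

**Proof.** By (1), only (iii) ⇒ (ii) needs proof. Assume $g\ge0$. Apply Lemma 2.1 to $Y=\ker T$ and put
$$h(x)=\sum_{j=1}^\infty2^{-j}(1-\psi_j(x))^+.$$
This function is convex and $M$-Lipschitz. By (b) it is strictly positive.

For $\alpha>0$ let $U_\alpha=\{g<\alpha\}$ and $\delta_\alpha(z)=d(z,Z\setminus U_\alpha)$. The function $\delta_\alpha$ is 1-Lipschitz, positive exactly on $U_\alpha$, concave on $U_\alpha$, and nondecreasing in $\alpha$. Define
$$L_\alpha=\{x:h(x)\le\alpha\,\delta_\alpha(Tx)\},\qquad F(x)=\inf\{\alpha>0:x\in L_\alpha\}.$$
Since $h>0$, we have $TL_\alpha\subseteq U_\alpha$. It follows that the increasing sets $L_\alpha$ are convex, that $F$ is quasi-convex, and that $F\ge g\circ T$. Also $0<F<\infty$, because $\alpha\delta_\alpha(Tx)$ tends to $0$ as $\alpha\downarrow0$ and to $\infty$ as $\alpha\to\infty$.

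We show that $F$ is locally Lipschitz. Given $\bar x\in X$, the inequality $h(\bar x)<\alpha\delta_\alpha(T\bar x)$ holds for large $\alpha$ and persists near $\bar x$. So there are $c,\gamma>0$ and a ball $V$ about $\bar x$ on which $h\ge c$ and $F<\gamma$. Put $\kappa=\max\{M,\gamma\|T\|\}/c$, and shrink $V$ until $\kappa\operatorname{diam}V\le1/2$.

Let $x,x'\in V$, $s=\|x-x'\|$ and $F(x)<\alpha<\gamma$. Then $\delta_\alpha(Tx)\ge h(x)/\alpha\ge c/\gamma$, whence
$$h(x')\le(1+\kappa s)h(x),\qquad \delta_\alpha(Tx')\ge(1-\kappa s)\delta_\alpha(Tx).$$
Thus $x'\in L_\beta$ for $\beta=\alpha(1+\kappa s)/(1-\kappa s)\le\alpha+4\gamma\kappa s$. Letting $\alpha\downarrow F(x)$ gives $F(x')\le F(x)+4\gamma\kappa s$, as required.

Now fix $z\in Z$ and a preimage $x_0$ with $\|x_0\|\le m\|z\|$. The points
$$x_n=x_0+(1+M\|x_0\|)\,y_n$$
satisfy $Tx_n=z$ and $\|x_n\|\le K(1+\|z\|)$, where $K=1+m(1+M)$. By (a), $\psi_j(x_n)\ge1$ for $j\le n$, so
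$$h(x_n)\le2^{-n}(1+M\|x_n\|)\to0.$$
Hence, for each $\alpha>g(z)$, we have $x_n\in L_\alpha$ for all large $n$.

Take $b$ from Lemma 2.2 for this $K$, and let $f=\max\{F,b\}$. Then $f$ is a strictly positive, locally Lipschitz member of $\mathcal Q(X)$. Since $f\ge g\circ T$ and $f(x_n)\to g(z)$, we get $v_f=g$. □

For example, let $X$ be nonreflexive, let $\varphi\in X^*$ be any nonzero functional, and enumerate the positive rationals as $(r_n)$. Some $f\in\mathcal Q(X)$ satisfies
$$v(f,\varphi^{-1}(t))=|t|+\sum_{r_n\le|t|}2^{-n}\qquad(t\in\mathbb R).$$
So the value jumps at a dense set of parallel hyperplanes. This contains the implication (v) ⇒ (i) of [4, Theorem 4.3], whose original proof uses the James and Bishop-Phelps theorems.

The regularity in (ii) cannot be raised to uniform continuity on bounded sets. Indeed, if $Tx_n\to z$ and $f(x_n)\le\alpha$, then $x_n$ can be moved into $T^{-1}(z)$ by vectors tending to zero, and for such $f$ this gives $v_f(z)\le\alpha$. This is the stability principle studied in [14].

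If the direction of the hyperplane is allowed to move, one objective suffices.

**Theorem 3.3.** *Every nonreflexive Banach space $X$ carries a locally Lipschitz $f\in\mathcal Q(X)$ with the following property. For every metric space $P$ and every upper semicontinuous $\xi:P\to[0,1]$, there is a Lipschitz map $p\mapsto\phi_p$ from $P$ into $X^*\setminus\{0\}$ such that*
$$v(f,\phi_p^{-1}(1))=\xi(p)\qquad(p\in P).$$

**Proof.** The sequence $(y_n)$ of Lemma 2.1, for $Y=X$, has no weak cluster point by (a) and (b). Its terms therefore contain a basic sequence [1, Theorem 1.5.6]. The even terms of that basic sequence span a nonreflexive closed subspace of infinite codimension. Let $T:X\to Z$ be the quotient map by this subspace.

Put $I=\mathbb Q\cap(0,1)$. Choose $z_0\in Z$ and $\varphi_0\in Z^*$ with $\|z_0\|=\|\varphi_0\|=\varphi_0(z_0)=1$. Extending this pair to an infinite biorthogonal system and rescaling, we obtain $z_q\in Z$ and $\varphi_q\in Z^*$ $(q\in I)$ such that $\varphi_q(z_r)=0$ for distinct $q,r\in I\cup\{0\}$ and
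$$\varphi_q(z_q)>0,\qquad\sum_{q\in I}\|z_q\|\le1,\qquad\sum_{q\in I}\|\varphi_q\|\le\tfrac12.$$
For $0<\alpha<1$ let
$$W=\{tz_0+(1-t)w:0\le t<1,\ \|w\|<\tfrac12\},\qquad V_\alpha=W+\Big\{\sum_{q\in I,\ q<\alpha}t_qz_q:0\le t_q\le1\Big\}.$$
The sets $V_\alpha$ are open, convex and increasing, and $0\in V_\alpha\subseteq2B_Z$. Hence
$$g(z)=\max\big\{\inf(\{\alpha\in(0,1):z\in V_\alpha\}\cup\{1\}),\ \|z\|-2\big\}$$
defines a member of $\mathcal U(Z)$. By Theorem 3.2, choose a locally Lipschitz $f\in\mathcal Q(X)$ with $v_f=g$.

Consider $\varphi=\varphi_0+\sum_{q\in I}c_q\varphi_q$ with $0\le c_q\le1$. Since $\varphi(z_0)=1$ and $\|\varphi\|\le3/2$, we have $\sup_W\varphi=1$. Thus $\varphi(V_\alpha)$ is an open interval containing $0$, with right endpoint $1+\sum_{q<\alpha}c_q\varphi_q(z_q)$. So $V_\alpha$ meets $\varphi^{-1}(1)$ iff $c_q>0$ for some $q<\alpha$. As $g(z_0)\le1$, it follows that
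$$v\big(f,(\varphi\circ T)^{-1}(1)\big)=\inf_{\varphi^{-1}(1)}g=\inf(\{q:c_q>0\}\cup\{1\}).\tag{2}$$

Given $\xi$, take $c_q(p)=\min\{1,d(p,\{\xi\ge q\})\}$, with $d(p,\emptyset)=\infty$. This function of $p$ is 1-Lipschitz, and it is positive iff $\xi(p)<q$. The corresponding functional $\phi_p=\varphi\circ T$ is Lipschitz in $p$, and the right side of (2) equals $\xi(p)$. □

The hyperplanes $\phi_p^{-1}(1)$ depend continuously on $p$ in the Attouch-Wets topology [2, Theorem 3.4.1]. Conversely, the value of a continuous objective along an Attouch-Wets continuous family is always upper semicontinuous [16, Theorem 3.3]. So the semicontinuity assumption on $\xi$ is necessary.

## 4. Prescribing the Solvable Problems

A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathcal N=\mathbb N^{\mathbb N}$. Analytic sets are universally measurable. We refer to [9] for this fact and for the selection and tightness theorems used below.

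A bounded analytic subset $C$ of a separable Banach space is *measure convex* if it contains the barycentre of every Borel probability measure carried by $C$. Such a set is convex. Bounded convex sets that are open or closed are measure convex, by the separation theorem. In finite dimensions measure convexity is the same as convexity [15].

The next theorem is our main result. Its closest precedent is Kaufman's theorem [8] that every separable nonreflexive space can be renormed so that its norm-attaining functionals form a non-Borel set; see also [11]. The idea of coding an analytic set inside a convex set that is not weakly compact comes from that work.

**Theorem 4.1.** *Suppose that $X$ is separable and $\ker T$ is not reflexive. For $g:Z\to[-\infty,\infty)$ and $S\subseteq Z$, the following are equivalent.*

(i) *There is $f\in\mathcal Q(X)$ with $v_f=g$ and $S_f=S$.*

(ii) *$g\in\mathcal U(Z)$, $S$ is an analytic subset of $\{g>-\infty\}$, and for every $\alpha\in\mathbb R$ the set*
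$$\Sigma_\alpha=\{g<\alpha\}\cup\big(S\cap\{g=\alpha\}\big)$$
*is measure convex.*

**Proof.** (i) ⇒ (ii): We have $g\in\mathcal U(Z)$ by (1), and $g$ is finite on $S$. The set $S$ is the image under $T$ of the closed set $\{x:f(x)\le g(Tx)\}$, so it is analytic.

Moreover $\Sigma_\alpha=T\{f\le\alpha\}$. The Jankov-von Neumann theorem gives a universally measurable map $\sigma:\Sigma_\alpha\to\{f\le\alpha\}$ with $T\sigma(z)=z$. If a probability measure $\nu$ is carried by $\Sigma_\alpha$, then $x=\int\sigma\,d\nu$ lies in the bounded closed convex set $\{f\le\alpha\}$. The barycentre of $\nu$ is $Tx$, which belongs to $\Sigma_\alpha$.

(ii) ⇒ (i): By Remark 2.3 we may assume that $g\ge0$ and $S\subseteq\{g>0\}$, so that $\Sigma_0=\emptyset$. It suffices to find a strictly positive $f\in\mathcal Q(X)$ with
$$T\{f\le\alpha\}=\Sigma_\alpha\qquad(\alpha>0),\tag{3}$$
since (3) gives both $v_f=g$ and $S_f=S$. Note that $\Sigma_\alpha\subseteq\{g<\beta\}\subseteq\operatorname{int}\Sigma_\beta$ for $\alpha<\beta$.

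We first encode the sets $\Sigma_\alpha$ by closed convex subsets of $Z\times\mathbb R^{\mathbb N}$. We then construct corrections that make the objective continuous. Finally we transfer the construction to $X$ by Lemma 2.1.

*Step 1: Encoding.* The set $\{(z,\alpha):\alpha>0,\ z\in\Sigma_\alpha\}$ is nonempty. It is analytic, because $g$ is Borel and $S$ is analytic. Write it as the range of a continuous map $\tau\mapsto(\zeta(\tau),a(\tau))$ on $\mathcal N$. Put
$$\theta_j(\tau)=\sum_{i:\ \tau_i>j}2^{-i}.$$
Then $\theta(\tau)=(\theta_j(\tau))_j$ is a null sequence in $[0,1]$. Give $\mathbb R^{\mathbb N}$ the product topology and the coordinatewise order, and for $\alpha>0$ define
$$E_\alpha=\bigcap_{\beta>\alpha}\overline{\operatorname{co}}\,\{(\zeta(\tau),u):a(\tau)\le\beta,\ u\ge\theta(\tau)\}\subseteq Z\times\mathbb R^{\mathbb N}.$$
These sets are closed, convex and increasing, and $E_\alpha=\bigcap_{\beta>\alpha}E_\beta$. They have three further properties.

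(E1) If $(z,u)\in E_\alpha$, then $u\ge0$, and $(z,u')\in E_\alpha$ for all $u'\ge u$.

(E2) If $z\in\Sigma_\alpha$, then $(z,u)\in E_\alpha$ for some null sequence $u$ in $[0,1]$.

(E3) If $(z,u)\in E_\alpha$ and $u_j\to0$, then $z\in\Sigma_\alpha$.

The first two follow from the definition. To prove (E3), choose finitely supported probability measures $\mu_n$ on $\{a\le\alpha+1/n\}$ with
$$\Big\|\int\zeta\,d\mu_n-z\Big\|<\frac1n,\qquad\int\theta_j\,d\mu_n\le u_j+\frac1n\quad(j\le n).$$
Then $\limsup_n\mu_n\{\tau:\tau_i>j\}\le2^iu_j$ for all $i,j$. So the distributions of each coordinate $\tau_i$ are tight, and hence $(\mu_n)$ is tight on $\mathcal N$.

By Prokhorov's theorem, a subsequence converges weakly to a probability measure $\mu$ on the closed set $\{a\le\alpha+1\}$. On this set $\zeta$ is bounded and continuous, so testing against functionals gives $\int\zeta\,d\mu=z$. Also $\mu$ is carried by every closed set $\{a\le\alpha+1/n\}$, hence by $\{a\le\alpha\}$, which $\zeta$ maps into $\Sigma_\alpha$. Measure convexity gives $z\in\Sigma_\alpha$.

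*Step 2: Corrections.* If $\Sigma_\alpha\not\subseteq\overline{\{g<\alpha\}}$, then $\alpha$ is a local minimum value of $g$. It is then the infimum of $g$ over some member of a fixed countable base of $Z$. So there are only countably many such $\alpha$. Choose a dense sequence $q_1=0,q_2,\dots$ in $[0,\infty)$ containing all of them, and put
$$\lambda_j(\alpha)=\max\{q_i:i\le j,\ q_i\le\alpha\}.$$
Each $\lambda_j$ is a nondecreasing right-continuous step function, and $\lambda_j(\alpha)\uparrow\alpha$ as $j\to\infty$.

As the sets $\Sigma_q$ are nested and bounded, there is $R\ge1$ such that every nonempty $\Sigma_q$ meets $RB_Z$. Put $D_q=\Delta_{\Sigma_q}$ if $\Sigma_q\ne\emptyset$, and $D_q(z)=\|z\|+R$ otherwise. Then $D_q(z)\le\|z\|+R$, and $D_q$ is nonincreasing in $q$. For $\alpha>0$ define
$$\omega_\alpha(t)=\max\Big\{t,\frac{\alpha t}{1+\alpha}\Big\},\qquad p_j(z,\alpha)=\omega_\alpha\big(D_{\lambda_j(\alpha)}(z)\big)-\frac\alpha j.$$
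The function $\omega_\alpha$ is convex, increasing and 1-Lipschitz, and it is nonincreasing in $\alpha$. This yields the following two properties.

(P1) The function $p_j(\cdot,\alpha)$ is convex and 1-Lipschitz, and $p_j(z,\alpha)\le\|z\|+R$.

(P2) The function $p_j(z,\cdot)$ is strictly decreasing and right-continuous. It tends to $\|z\|+R$ at $0$ and to $-\infty$ at $\infty$.

The sequence $D_{\lambda_j(\alpha)}(z)$ is nonincreasing in $j$ and has a limit $d_\alpha(z)\ge D_\alpha(z)$. Hence $p_j(z,\alpha)\to p(z,\alpha):=\omega_\alpha(d_\alpha(z))$. We claim:

(P3) If $z\notin\Sigma_\alpha$, then $p(z,\alpha)\ge0$. If $z\in\Sigma_\alpha$ and $\beta>\alpha$, then $p(z,\beta)<p(z,\alpha)\le0$.

The first assertion holds because $D_\alpha\ge0$ off $\Sigma_\alpha$. For the second, let $z\in\Sigma_\alpha$. If $\alpha$ is one of the $q_i$, then $d_\alpha(z)=D_\alpha(z)\le0$. Otherwise $z$ lies in the closure of $\{g<\alpha\}\subseteq\bigcup_j\Sigma_{\lambda_j(\alpha)}$, and again $d_\alpha(z)\le0$.

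For large $j$ we have $\lambda_j(\beta)>\alpha$, so $z$ is interior to $\Sigma_{\lambda_j(\beta)}$. Thus $d_\beta(z)<0$. Since $d_\beta(z)\le d_\alpha(z)$,
$$p(z,\beta)=\frac{\beta\,d_\beta(z)}{1+\beta}<\frac{\alpha\,d_\beta(z)}{1+\alpha}\le p(z,\alpha)\le0.$$
This proves (P3).

*Step 3: Sublevel sets.* Apply Lemma 2.1 to $Y=\ker T$, with $\psi_j\to0$ pointwise. For $\alpha>0$ put
$$u(x,\alpha)=\big(\psi_j(x)-p_j(Tx,\alpha)\big)_j,\qquad L_\alpha=\{x\in X:(Tx,u(x,\alpha))\in E_\alpha\}.$$
By (E1), (P1) and (P2), the sets $L_\alpha$ are closed, convex and increasing. Right-continuity in (P2), together with $E_\alpha=\bigcap_{\beta>\alpha}E_\beta$, gives $L_\alpha=\bigcap_{\beta>\alpha}L_\beta$. We verify four more properties.

(L1) *$TL_\alpha\subseteq\Sigma_\alpha$.*

Suppose that $x\in L_\alpha$ and $Tx\notin\Sigma_\alpha$. The sequence $u(x,\alpha)$ is nonnegative by (E1), and its limit $-p(Tx,\alpha)$ is nonpositive by (P3). So it is a null sequence, and (E3) gives a contradiction.

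(L2) *There is $K>0$, independent of $\alpha$, such that each $z\in\Sigma_\alpha$ has a preimage $x\in L_\alpha$ with $\|x\|\le K(1+\|z\|)$.*

Take $u$ from (E2) and a preimage $x_0$ of $z$ with $\|x_0\|\le m\|z\|$. Put
$$t_j=\sup_{k\ge j}\big(u_k+p_k(z,\alpha)-\psi_k(x_0)\big)^+.$$
Then $t_j\downarrow0$ by (P3), and $t_1\le1+R+(1+Mm)\|z\|$ by (P1). The vector $y=\sum_n(t_n-t_{n+1})y_n$ lies in $\ker T$ and has norm at most $t_1$. By Lemma 2.1(a), $\psi_j(y)\ge t_j$ for all $j$. So $x=x_0+y$ satisfies $u(x,\alpha)\ge u$, and $x\in L_\alpha$ by (E1).

(L3) *$L_\alpha\subseteq\operatorname{int}L_\beta$ for $\alpha<\beta$.*

Let $x\in L_\alpha$, $z=Tx$ and $u=u(x,\alpha)$. By (L1), $z\in\Sigma_\alpha$. The numbers $p_j(z,\alpha)-p_j(z,\beta)$ are positive by (P2) and have a positive limit by (P3). So they are all at least $2s$ for some $s\in(0,1]$.

Choose $r>0$ with $z+rB_Z\subseteq\Sigma_\beta$, and write $\mathbf 1=(1,1,\dots)$. By (E1) and (E2), $E_\beta$ contains $(z+rB_Z)\times\{\mathbf 1\}$. It also contains $(z,u)$, and $u\ge0$. Convexity and (E1) now give
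$$(z+srB_Z)\times\{u+s\mathbf 1\}\subseteq E_\beta.$$
For $x'$ close to $x$ we have $Tx'\in z+srB_Z$ and
$$u(x',\beta)\ge u+\big(2s-(M+\|T\|)\|x'-x\|\big)\mathbf 1\ge u+s\mathbf 1.$$
Hence $x'\in L_\beta$.

(L4) *$\bigcap_{\alpha>0}L_\alpha=\emptyset$ and $\bigcup_{\alpha>0}L_\alpha=X$.*

If $x$ belonged to every $L_\alpha$, then (E1) and (P2) would give $\psi_j(x)\ge R$ for all $j$. This is impossible.

Next let $x\in X$ and $z=Tx$. Choose $0<\gamma<\beta$ with $z\in\Sigma_\gamma$, and a null sequence $u$ with $(z,u)\in E_\gamma$. By (P3), the sequence $u(x,\beta)-u$ has a positive limit, so only finitely many of its coordinates are negative. By (P2), $u(x,\alpha)\ge u$ for all sufficiently large $\alpha$, and then $x\in L_\alpha$.

*Step 4: The objective.* Put $F(x)=\inf\{\alpha>0:x\in L_\alpha\}$. By (L4), $0<F<\infty$. We have $\{F\le\alpha\}=L_\alpha$, so $F$ is quasi-convex and lower semicontinuous. By (L3) it is also upper semicontinuous.

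Take $b$ from Lemma 2.2 for the constant $K$ of (L2), and let $f=\max\{F,b\}$. Then $f$ is a strictly positive member of $\mathcal Q(X)$. By (L1), $T\{f\le\alpha\}\subseteq\Sigma_\alpha$. If $z\in\Sigma_\alpha$, the point $x$ of (L2) satisfies $F(x)\le\alpha$ and $b(x)\le g(z)\le\alpha$. This proves (3). □

For a reflexive kernel, existence of solutions and continuity of the value come together (Proposition 3.1). The next corollary shows that in general neither implies the other.

**Corollary 4.2.** *Suppose that $X$ is separable and $\ker T$ is not reflexive.*

(i) *Every real-valued $g\in\mathcal U(Z)$ is the value function of some $f\in\mathcal Q(X)$ with $S_f=Z$, and also of one with $S_f=\emptyset$.*

(ii) *If $Z$ is strictly convex, then for every analytic set $S\subseteq Z$ there is $f\in\mathcal Q(X)$ with $v_f=\|\cdot\|$ and $S_f=S$.*

**Proof.** (i) The sets $\Sigma_\alpha$ are $\bigcap_n\{g<\alpha+1/n\}$ in the first case and $\{g<\alpha\}$ in the second. Both are measure convex.

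(ii) The case $\alpha\le0$ is trivial. For $\alpha>0$, the set $\Sigma_\alpha$ lies between the open and the closed ball of radius $\alpha$. Suppose that a probability measure on $\Sigma_\alpha$ has barycentre $z$ with $\|z\|=\alpha$. A functional norming $z$ shows, by strict convexity, that the measure is concentrated at $z$. So $z\in\Sigma_\alpha$. □

Theorem 3.2 holds without any separability assumption. In contrast, even Corollary 4.2(i) fails for nonseparable spaces. The proof uses Phillips' lemma [12]: if $(\chi_k)$ is weak\* null in $\ell_\infty^*$, then $\|\chi_k|_{c_0}\|\to0$.

**Theorem 4.3.** *Let $T$ be the natural map from $X=\ell_\infty\times\ell_2$ onto $Z=(\ell_\infty/c_0)\times\ell_2$. There is a nonnegative $g\in\mathcal U(Z)$ such that $S_f\ne Z$ for every $f\in\mathcal Q(X)$ with $v_f=g$.*

**Proof.** With $\sup\emptyset=0$, put
$$g(w,\eta)=\max\big\{\|w\|-1,\ \|\eta\|-1,\ \sup\{1/k:\eta_k\le0\}\big\}.$$
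For $\alpha>0$, the set $\{g<\alpha\}$ is a product of open balls intersected with finitely many open half-spaces. So $g\in\mathcal U(Z)$.

Suppose that $v_f=g$ and $S_f=Z$. Then the bounded closed convex set $E=\{f\le0\}$ satisfies
$$TE=\{(w,\eta):\|w\|\le1,\ \|\eta\|\le1,\ \eta_k>0\text{ for all }k\}.$$
Define
$$C_{k,n}=\{x\in\ell_\infty:(x,\eta)\in E\text{ for some }\eta\text{ with }\eta_k\le1/n\}.$$
These sets are convex, decrease in $n$, and lie in a common ball $NB_{\ell_\infty}$. By weak compactness of $B_{\ell_2}$, they are closed and $\bigcap_nC_{k,n}=\emptyset$ for every $k$. Taking $\eta_k=2^{-k}/n_k$, we see that
$$(x+c_0)\cap\bigcap_kC_{k,n_k}\ne\emptyset\quad\text{for all }x\in B_{\ell_\infty}\text{ and }(n_k)\in\mathcal N.\tag{4}$$

Let $\rho_k=\sup_nd(\cdot,C_{k,n})$. We claim that each coset $x+c_0$ with $x\in B_{\ell_\infty}$ contains a point at which $\rho_k\to0$. Otherwise this separable coset is covered by countably many open balls, with centres $x_i$ and radii $\varepsilon_i$, such that $\rho_k(x_i)>\varepsilon_i$ for infinitely many $k$. We can then choose distinct indices $k_i$ and integers $n_{k_i}$ such that $C_{k_i,n_{k_i}}$ misses the $i$-th ball. This contradicts (4).

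Let $Y_k$ be the span of the first $k$ unit vectors of $c_0$. By compactness, some $C_{k,n_k}$ misses $Y_k$, and it is then at positive distance from $Y_k$. Choose $\chi_k\in\ell_\infty^*$ of norm one that vanishes on $Y_k$ and is nonnegative on $C_{k,n_k}$. Then $\chi_k\ge-\rho_k$ on $\ell_\infty$, and $\chi_k\to0$ pointwise on $c_0$.

The claim now gives $\liminf_k\chi_k(x)\ge0$ for every $x\in B_{\ell_\infty}$. Applying this to $-x$ as well, we see that $(\chi_k)$ is weak\* null.

Finally, by (4), each $x\in B_{\ell_\infty}$ differs from a point of $C_{k,n_k}$ by an element of $c_0$ of norm at most $1+N$. Therefore $\chi_k(x)\ge-(1+N)\|\chi_k|_{c_0}\|$, and so
$$1=\|\chi_k\|\le(1+N)\,\|\chi_k|_{c_0}\|.$$
This contradicts Phillips' lemma. □

We do not know a description of the pairs $(v_f,S_f)$ for arbitrary nonseparable spaces.
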